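# Sharp design sparsity thresholds for the de-sparsified Lasso in misspecified linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bühlmann and van de Geer (2015) justify the de-sparsified Lasso in a misspecified linear model when both the projected regression vector and the nodewise regression vector are sparse. We determine how far the second condition can be relaxed for this estimator, with penalties of order $\sqrt{\log(p)/n}$, $p\ge n$ and $\log p=n^{o(1)}$. For bounded designs, their bound $o(\sqrt n/\log p)$ on the nodewise sparsity cannot be improved. Gaussian designs behave differently. Assume bounded variances, eigenvalues bounded away from zero, nondegenerate errors with more than two moments, and a projection of sparsity $o(\sqrt n/\log p)$. Then the estimator is $\sqrt n$-consistent without any nodewise sparsity. Its standard normal limit holds if the nodewise sparsity is $o(n/\log p)$, or the largest eigenvalue is $p^{o(1)}$, or $p=n^{1+o(1)}$. An example with a cubic regression function shows that this criterion is sharp.

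## 1 Introduction

The de-sparsified Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014) corrects a Lasso coefficient using the residual of one covariable regressed on the others. Bühlmann and van de Geer (2015), henceforth BvdG, show that with a sandwich variance it remains valid for the best linear approximation of a nonlinear regression function. For random design they require this nodewise regression to be sparse, and they attribute the requirement to their proof. Our aim is to find out when it is really needed.

In a correctly specified model, design sparsity can be avoided by conditioning on the design (Javanmard and Montanari, 2014). See van de Geer (2017) for the effect on efficiency, and Bradic et al. (2019) for approximately sparse conditional means. Conditioning is of no help under misspecification, because part of the error is then a function of the design. The results known to us for that case keep some structure on the nodewise regression, or change the procedure or the target:

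- Liang and Tan (2025) treat non-sparse loadings under sparsity of the precision matrix.
- Cross-fitting trades the two sparsities against each other (Chernozhukov et al., 2018; Chernozhukov, Newey and Singh, 2022).
- Shah and Bühlmann (2023) test conditional independence when one of two sparse linear models is correct.

We keep the estimator and the target of BvdG. We first show that their design sparsity condition is sharp under their assumptions, including the logarithm. Our main result is that for Gaussian designs the threshold moves from $\sqrt n/\log p$ to exactly $n/\log p$, and that it disappears when the spectrum is bounded. This improvement is false for sub-Gaussian designs. It comes from a dimension-free inequality: under Gaussian design, the misspecification error is no larger in order than independent noise along any rotation-equivariant, data-dependent direction.

## 2 The de-sparsified Lasso under misspecification

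We observe $n$ i.i.d. copies of $(X,Y)$, where $X\in\mathbb R^p$ is centered with covariance $\Sigma$ and
$$Y=f^0(X)+\xi .$$
Both terms are centered and square integrable, and $\xi$ is independent of $X$. Put
$$\beta^0=\Sigma^{-1}\mathbb E[XY],\qquad \varepsilon=Y-X^T\beta^0,\qquad s_0=\|\beta^0\|_0 .$$
The parameter of interest is $\beta_1^0$. Let $\gamma^0$ be the population regression vector of $X_1$ on $X_{-1}$, let $Z^0=X_1-X_{-1}^T\gamma^0$, and let $s_1=\|\gamma^0\|_0$. The largest eigenvalue of $\Sigma$ is denoted by $\Lambda$.

A scalar variable and the vector of its $n$ observations share the same symbol, and $\mathbf X$ is the design matrix. We write $\|v\|_n=\|v\|_2/\sqrt n$, and $u\circ v$ is the componentwise product. "With high probability" means with probability tending to one. Throughout, the model may depend on $n$, and
$$p\ge n,\qquad L:=\log p=n^{o(1)},\qquad \rho:=\sqrt{L/n}.$$

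With $\lambda=D_1\rho$ and $\lambda_X=D_2\rho$, define
$$\hat\beta\in\arg\min_\beta\ \|Y-\mathbf X\beta\|_n^2+\lambda\|\beta\|_1,\qquad 
\hat\gamma\in\arg\min_\gamma\ \|X_1-\mathbf X_{-1}\gamma\|_n^2+\lambda_X\|\gamma\|_1 ,$$
and $Z=X_1-\mathbf X_{-1}\hat\gamma$. The estimator and its studentized error are
$$\hat b=\frac{Z^T(Y-\mathbf X_{-1}\hat\beta_{-1})}{Z^TX_1},\qquad 
T=\frac{Z^TX_1}{\sqrt n\,\hat\omega}\,(\hat b-\beta^0_1).$$
Here $\hat\omega^2$ is the empirical variance of $\hat\varepsilon\circ Z$, with $\hat\varepsilon=Y-\mathbf X\hat\beta$.

Theorem 1 and Proposition 1 of BvdG give $T\Rightarrow\mathcal N(0,1)$ for large fixed $D_1,D_2$ under the following conditions. We use their labels and state the $\ell_0$ versions.

- **(A1)** The smallest eigenvalue of $\Sigma$ is bounded away from zero.
- **(A2), (A3)** The covariables and $Z^0$ are uniformly bounded.
- **(A4)** $s_1=o(\sqrt n/L)$.
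- **(A5)** $s_0=o(\sqrt n/L)$.
- **(A6), (A7)** $\mathbb E(\varepsilon Z^0)^2$ is bounded away from zero, and $\|\varepsilon\|_{L^q}$ is bounded for some $q>2$.

## 3 Bounded and sub-Gaussian designs

**Theorem 1.** *Let $D_1,D_2$ be fixed and larger than an absolute constant. In each case below there is a sequence of models with $\beta^0=0$, $\xi\sim\mathcal N(0,1)$ and $s_1=s$, and there are variables $W_n\Rightarrow\mathcal N(0,1)$, with the stated properties.*

*(a) Let $\liminf sL/\sqrt n>0$ and $s=o(\sqrt{n/L})$. The models satisfy (A1)–(A3) and (A5)–(A7) with absolute constants, and $|f^0|=1$. For an absolute constant $c>0$, with high probability,*
$$T\le W_n-c\,sL/\sqrt n .$$

*(b) Let $\liminf s/\sqrt n>0$ and $s\le n^{3/5}$. The vector $X$ is uniformly sub-Gaussian and $\|\Sigma-I\|_{\rm op}\to0$. With high probability,*
$$T\le W_n-s/(3\sqrt n).$$

Section 6.5 contains the proof. By part (a), the $o(\cdot)$ in (A4) cannot be replaced by $O(\cdot)$. If $sL/\sqrt n\to\infty$, the coverage of the confidence interval tends to zero.

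Part (b) shows that light tails and a well-conditioned covariance do not remove the problem. Its mechanism is the known bias of order (number of regressors)$/n$ in misspecified least squares; see Cattaneo, Jansson and Ma (2019) and Chang, Kuchibhotla and Rinaldo (2023). The extra logarithm in (a) is produced by variable selection.

## 4 Gaussian design

**Assumptions.** The constants $\kappa>0$, $K<\infty$ and $q>2$ do not depend on $n$.

- **(G1)** $X\sim\mathcal N_p(0,\Sigma)$ with $\max_k\Sigma_{kk}\le K$ and $\Sigma\succeq\kappa I$.
- **(G2)** $\mathbb E\varepsilon^2\ge\kappa$ and $\|\varepsilon\|_{L^q}\le K$.
- **(G3)** $D_1\ge D_0$ is fixed, $D_2\ge D_0$ may depend on $n$, and $D_2(s_0+1)L/\sqrt n\to0$.

Here $D_0$ is a sufficiently large constant depending on $K$ and $q$, but not on $\kappa$. For fixed $D_2$, the limit in (G3) is just (A5). No smoothness or low-dimensional structure is imposed on $f^0$.

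**Theorem 2.** *Assume (G1)–(G3). Then $\hat b-\beta_1^0=O_P(n^{-1/2})$, and the estimated standard error $\sqrt n\hat\omega/(Z^TX_1)$ is $O_P(n^{-1/2})$. If in addition*
$$\min\Big\{\rho\|\gamma^0\|_1,\ \frac{\log(2+\Lambda)}{L},\ \frac{\log(2+p/n)}{L},\ \frac1{D_2}\Big\}\to0, \tag{1}$$
*then $T\Rightarrow\mathcal N(0,1)$.*

See Section 6.3 for the proof. Since $\|\gamma^0\|_1\le\sqrt{s_1K/\kappa}$, condition (1) holds when $s_1=o(n/L)$. It also holds for every design satisfying (G1) if $D_2\to\infty$, however slowly.

### 4.1 Sharpness

**Theorem 3.** *Fix $q>2$, a sufficiently large $K$ (depending only on $q$), constants $D_1,D_2\ge D_0$, and $\eta\in(0,1)$. Suppose $p/n\ge p^\eta$. There is $\vartheta>0$, depending only on $\eta$ and $D_2$, with the following property.*

*For every $\delta>0$ there are $\kappa>0$ and a sequence of models satisfying (G1)–(G3) such that $f^0$ is a cubic polynomial, $\beta^0=0$,*
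$$s_1\le\eta n/L,\qquad \Lambda\le p^\eta$$
*for large $n$, and*
$$\limsup_{n\to\infty}\ \sup_{t}\big|\mathbb P(T\le t)-\Phi(t+\vartheta)\big|\le\delta .$$

The construction is in Section 6.4. Given a nominal level, a small enough $\delta$ makes the two-sided interval undercover asymptotically. The two theorems combine into an exact criterion.

**Corollary 1.** *Fix $q,K,D_1,D_2$ as in Theorem 3, and sequences $\bar s\ge1$ and $\bar\Lambda\ge2$. The limit $T\Rightarrow\mathcal N(0,1)$ holds for all model sequences that satisfy (G1)–(G3) for some $\kappa>0$ and have $s_1\le\bar s$ and $\Lambda\le\bar\Lambda$, if and only if*
$$\min\Big\{\frac{\bar s\log p}{n},\ \frac{\log\bar\Lambda}{\log p},\ \frac{\log(p/n)}{\log p}\Big\}\to0 .$$

Sufficiency follows from Theorem 2. For necessity, apply Theorem 3 along a subsequence on which the minimum is at least some $\eta>0$.

### 4.2 The misspecification error along equivariant directions

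Call a measurable map $R:\mathbb R^{n\times d}\to\mathbb R^n$ *equivariant* if $R(O\mathbf W)=OR(\mathbf W)$ for every orthogonal $n\times n$ matrix $O$. The nodewise residual $Z$ is an equivariant function of $\mathbf X$, because the Lasso objective is rotation invariant and its fitted values are unique. So is $\mathbf Xu$ whenever $u$ is a function of $\mathbf X^T\mathbf X$.

**Proposition 1.** *Let $n\ge2$, and let the rows of $\mathbf W$ be i.i.d. copies of a centered Gaussian vector $W\in\mathbb R^d$. Let $\varepsilon_i=g(W_i)+\xi_i$, where*
$$\mathbb Eg(W)=0,\qquad \mathbb E[g(W)W]=0,$$
*and the $\xi_i$ are i.i.d., centered and independent of $\mathbf W$. Assume $\|\varepsilon\|_{L^q}<\infty$ for some $q>2$. For every equivariant $R=R(\mathbf W)$ there is a random variable $V$ such that*
$$\frac{|\varepsilon^TR|}{\sqrt n}+\|\varepsilon\circ R\|_n\le V\,\|R\|_n,\qquad \mathbb EV^2\le C_q\|\varepsilon\|_{L^q}^2 . \tag{2}$$
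*The constant $C_q$ depends only on $q$.*

This improves on Cauchy–Schwarz by a factor $\sqrt n$, with no dependence on $d$ or on the complexity of $R$. It lets us replace the $\ell_1$ rate for $\hat\gamma$ used by BvdG with mere consistency of the residual vector.

The proof, in Section 6.2, averages over rotations of the rows. That device is familiar from rotation tests (Langsrud, 2005) and from conditioning on a Gaussian sufficient statistic (Huang and Janson, 2020).

## 5 Discussion

The table summarizes the design sparsity needed for the normal limit. The first row is under the other assumptions of BvdG, and the last three are under (G1)–(G3).

| Design | Condition on $s_1$ |
|---|---|
| Bounded, $D_2$ fixed | $o(\sqrt n/\log p)$, sharp |
| Sub-Gaussian with bounded spectrum, $D_2$ fixed | the limit can fail at $s_1\asymp\sqrt n$ |
| Gaussian, $p\ge n^{1+c}$, $D_2$ fixed | $o(n/\log p)$, sharp |
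| Gaussian, $\Lambda=p^{o(1)}$ or $p=n^{1+o(1)}$ | none |
| Gaussian, $D_2\to\infty$ | none |

The remaining condition on $s_0$ is of the order required for intervals of length $n^{-1/2}$ even in the correctly specified Gaussian model with unknown $\Sigma$, when $s_0\le p^a$ for some $a<1/2$ (Cai and Guo, 2017).

Our examples concern this estimator and are not lower bounds for all procedures. The two failures also differ in size: the shift in Theorem 1 can diverge, whereas the shift in Theorem 3 is at most $1/(2D_2)$. Finally, the penalties here are deterministic. Cross-validation is not rotation invariant and is not covered.

## 6 Proofs

We put $\mu=\lambda_X/2$. The letters $c,C$ denote positive constants that may change from line to line.

### 6.1 Preliminary results

The Karush–Kuhn–Tucker (KKT) conditions, and a comparison with $\gamma=0$, give
$$\|\mathbf X_{-1}^TZ/n\|_\infty\le\mu,\qquad \hat\gamma^T\mathbf X_{-1}^TZ/n=\mu\|\hat\gamma\|_1,\qquad \|Z\|_n^2+2\mu\|\hat\gamma\|_1\le\|X_1\|_n^2. \tag{3}$$
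On the event $\|\mathbf X_{-1}^TZ^0/n\|_\infty\le\mu/2$, a comparison with $\gamma^0$ gives
$$\|Z-Z^0\|_n^2+\mu\|\hat\gamma\|_1\le3\mu\|\gamma^0\|_1. \tag{4}$$
In all our models this event has high probability, by Bernstein's inequality.

**Lemma 1.** *If $r\in\mathbb R^n$ satisfies $\|\mathbf X_{-1}^Tr/n\|_\infty\le\mu$, then for every $\gamma$,*
$$\|Z-r\|_n^2\le\|X_1-\mathbf X_{-1}\gamma-r\|_n^2+2\big(\mu\|\gamma\|_1-r^T\mathbf X_{-1}\gamma/n\big).$$

*Proof.* This is the usual duality gap bound. By (3), $(Z-r)^T(X_1-Z)\ge0$. Hence
$$\|Z-r\|_n^2\le (Z-r)^T(X_1-\mathbf X_{-1}\gamma-r)/n+(Z-r)^T\mathbf X_{-1}\gamma/n .$$
Apply $u^Tv\le(\|u\|_2^2+\|v\|_2^2)/2$ to the first term and (3) to the second. ∎

We use two published facts.

**(F1)** (Raskutti, Wainwright and Yu, 2010, Theorem 1.) Under (G1), with probability at least $1-Ce^{-cn}$,
$$\|\mathbf Xv\|_n\ge\tfrac14\|\Sigma^{1/2}v\|_2-9\sqrt K\rho\|v\|_1\quad\text{for all }v\in\mathbb R^p .$$

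**(F2)** (Janson, 1997, Chapters 4 and 5.) Identify the $k$th Wiener chaos of a Gaussian space with its symmetric $k$-tensors. Conditional expectation given a subspace with orthogonal projection $\Pi$ acts on this chaos as $\Pi^{\otimes k}$. On a fixed chaos, the $L^q$ and $L^2$ norms are equivalent, with dimension-free constants.

In particular, let $N,N'$ be jointly Gaussian standard vectors whose cross-covariance has operator norm $a$. If $G$ has only Hermite components of degree at least $k$, then
$$|\mathbb E\,G(N)G(N')|\le a^k\,\mathbb EG(N)^2. \tag{5}$$

### 6.2 Proof of Proposition 1

We may take $W$ to be standard Gaussian, by absorbing a linear map into $g$ and $R$. We may also replace $R$ by $R/\|R\|_2$, with $0/0=0$. It then suffices to bound $\mathbb E\sum_i\varepsilon_i^2R_i^2$ and
$$\mathbb E(\varepsilon^TR)^2=\mathbb E\sum_i\varepsilon_i^2R_i^2+n(n-1)\,\mathbb E[g(W_1)g(W_2)R_1R_2].$$
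This identity uses equivariance under permutations of the rows.

*Diagonal terms.* The law of $R$ is rotation invariant and $\|R\|_2\le1$. So $\|R_i\|_{L^r}\le C_r/\sqrt n$ for every finite $r$. Hölder's inequality with $1/r=1/2-1/q$ gives $\mathbb E\sum_i\varepsilon_i^2R_i^2\le C_r^2\|\varepsilon\|_{L^q}^2$.

*Off-diagonal terms.* Changing the sign of row $i$ changes the sign of $R_i$ and leaves the other components unchanged. We may therefore replace $g$ by its odd part $h$. Since $h$ is orthogonal to linear functions, its Hermite components have degree at least three.

Let $o_1,o_2$ be the first two rows of an independent Haar orthogonal matrix $O$. As $O\mathbf W$ has the law of $\mathbf W$, equivariance gives
$$\mathbb E[h(W_1)h(W_2)R_1R_2]=\mathbb E[R^TMR],\qquad 
M=\mathbb E\big[h(\mathbf W^To_1)h(\mathbf W^To_2)\,o_1o_2^T\,\big|\,\mathbf W\big].$$
The absolute value of this expectation is at most $(\mathbb E\|M\|_F^2)^{1/2}$, which no longer involves $R$.

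Take an independent copy $(o_1',o_2')$, and let $A$ be the $2\times2$ matrix with entries $o_k^To_l'$. Put
$$N=(\mathbf W^To_1,\mathbf W^To_2),\qquad N'=(\mathbf W^To_1',\mathbf W^To_2'),\qquad G(x,y)=h(x)h(y).$$
Then
$$\mathbb E\|M\|_F^2=\mathbb E[A_{11}A_{22}\,G(N)G(N')].$$
Given the four unit vectors, $N$ and $N'$ are standard Gaussian in $\mathbb R^{2d}$ with cross-covariance $A\otimes I_d$. The Hermite components of $G$ have degree at least six. Each entry of $A$ is distributed as a coordinate of a uniform unit vector, so its eighth moment is at most $105/n^4$. By (5),
$$\mathbb E\|M\|_F^2\le\|h\|_{L^2}^4\,\mathbb E\|A\|_F^8\le\frac{4^4\cdot105}{n^4}\,\|h\|_{L^2}^4 .$$
Thus the off-diagonal terms contribute at most $164\|h\|_{L^2}^2\le164\|\varepsilon\|_{L^2}^2$. ∎

### 6.3 Proof of Theorem 2

**Lemma 2.** *Under (G1)–(G3), $Z^TX_1/n\ge c$ with high probability, and*
$$\frac{Z^TX_1}{\sqrt n}(\hat b-\beta_1^0)=\frac{\varepsilon^TZ}{\sqrt n}+o_P(1),\qquad \hat\omega=\|\varepsilon\circ Z\|_n+o_P(1).$$

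*Proof.* By (3), $Z^TX_1/n=\|Z\|_n^2+\mu\|\hat\gamma\|_1$. By (F1),
$$\|Z\|_n\ge\sqrt\kappa/4-9\sqrt K\rho(1+\|\hat\gamma\|_1).$$
Hence $\|Z\|_n$ or $\rho\|\hat\gamma\|_1$ is bounded below, which gives the first claim.

The variables $\varepsilon X_k$ are centered, with variances bounded in terms of $K$ and $q$. For $2<q'<q$, Hölder's inequality gives $\|\max_k|\varepsilon X_k|\|_{L^{q'}}\le C\sqrt L$. The probability that some observed $|\varepsilon_iX_{ik}|$ exceeds $1/\rho$ is therefore at most $Cn^{1-q'/2}L^{q'}\to0$. Truncation at $1/\rho$ changes each mean by at most $C\rho$. Bernstein's inequality now yields
$$\|\mathbf X^T\varepsilon/n\|_\infty\le C(K,q)\rho\le\lambda/4$$
with high probability.

On this event, $v=\hat\beta-\beta^0$ satisfies the basic inequality
$$\|\mathbf Xv\|_n^2+\tfrac\lambda2\|v\|_1\le2\lambda\sqrt{s_0}\|v\|_2 .$$
Since $s_0\rho^2\to0$, (F1) gives $\|\mathbf Xv\|_n\ge c\|v\|_2$. Hence $\|v\|_1\le Cs_0\rho$ and $\|\mathbf Xv\|_n^2\le Cs_0\rho^2$. The second claim follows from
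$$Z^TX_1(\hat b-\beta_1^0)=\varepsilon^TZ-Z^T\mathbf X_{-1}v_{-1},$$
because $\sqrt n\mu\|v\|_1\le CD_2s_0L/\sqrt n\to0$.

The law of $Z$ is rotation invariant and $\|Z\|_n=O_P(1)$, so $\|Z\|_\infty=O_P(\sqrt{\log n})$. Therefore
$$\|(\hat\varepsilon-\varepsilon)\circ Z\|_n\le\|\mathbf Xv\|_n\|Z\|_\infty=o_P(1).$$
Also $\varepsilon^TZ/n=o_P(1)$ by (2). These two facts give the last claim. ∎

Lemma 2 and (2) with $R=Z$ prove the two rate statements of the theorem. For the limit we compare $Z$ with a fixed linear combination of the covariables, which need not be $Z^0$. Surrogate directions of this kind also appear in van de Geer (2017).

Let $\gamma^*$ minimize $\mathbb E(X_1-X_{-1}^T\gamma)^2+2\mu\|\gamma\|_1$. Put $Z^*=X_1-X_{-1}^T\gamma^*$ and $\Lambda'=\min(\Lambda,p/n)$.

**Lemma 3.** *Assume (G1), (G3) and $n\mu^2/\log(2+\Lambda')\to\infty$. Then $\|Z-Z^*\|_n=o_P(1)$.*

*Proof.* Comparison with $\gamma=0$ gives $\mathbb E(Z^*)^2+2\mu\|\gamma^*\|_1\le K$. Let $\Delta=\hat\gamma-\gamma^*$. By (3), $\|\Delta\|_1=O_P(1/\mu)$ and $\|\mathbf X_{-1}\Delta\|_n=O_P(1)$. By (F1), $\|\Delta\|_2=O_P(1)$.

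Define
$$a=\mathbb E[X_{-1}Z^*],\qquad \hat a=\mathbf X_{-1}^TZ/n,\qquad \zeta=\mathbf X_{-1}^TZ^*/n-a,\qquad S=\{k:|a_k|>\mu/2\}.$$
Since $\|a\|_2^2\le\Lambda K$, for large $n$ we have
$$|S|\le\min(p,4\Lambda K/\mu^2)\le n\Lambda'.$$
The vectors $a/\mu$ and $\hat a/\mu$ are subgradients of the $\ell_1$ norm at $\gamma^*$ and $\hat\gamma$. Thus $\Delta_k(\hat a_k-a_k)\ge0$ for every $k$. For $k\notin S$ we have $\gamma_k^*=0$, and so $\Delta_k(\hat a_k-a_k)\ge\mu|\Delta_k|/2$.

Bernstein's inequality gives $\mathbb P(|\zeta_k|>x/\sqrt n)\le2e^{-cx^2}$ for $0<x\le\sqrt n$, with $c$ depending only on $K$. In particular $\|\zeta\|_\infty\le\mu/2$ with high probability. On this event,
$$\begin{aligned}\|Z-Z^*\|_n^2&=\Delta^T(\zeta+a-\hat a)\le\sum_{k\in S}|\Delta_k\zeta_k|\\
&\le\frac{x}{\sqrt n}\|\Delta\|_1+\|\Delta\|_2\Big(\sum_{k\in S}\zeta_k^2\,1\{|\zeta_k|>x/\sqrt n\}\Big)^{1/2}.\end{aligned}$$
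As $\mathbb E\zeta_k^4\le C/n^2$, the last sum has expectation at most $C\Lambda'e^{-cx^2/2}$. Choose $x$ with $\log(2+\Lambda')\ll x^2\ll n\mu^2$. This is admissible because (G3) implies $\mu\to0$. Both terms are then $o_P(1)$. ∎

Now assume (1), and recall that $n\mu^2=D_2^2L/4$. Every subsequence has a further subsequence along which either Lemma 3 applies, or $D_2$ is bounded and $\rho\|\gamma^0\|_1\to0$. Put $z=Z^*$ in the first case and $z=Z^0$ in the second. By Lemma 3 or (4), $\|Z-z\|_n=o_P(1)$.

The difference $Z-z$ is equivariant. Proposition 1 and Lemma 2 therefore give
$$T=\frac{\varepsilon^Tz/\sqrt n+o_P(1)}{\|\varepsilon\circ z\|_n+o_P(1)} .$$
The variable $z$ is linear in $X$, so $\mathbb E[\varepsilon z]=0$. It is Gaussian with variance in $[\kappa,K]$. Hence $\|\varepsilon z\|_{L^{q'}}$ is bounded for $2<q'<q$. Moreover, for a small fixed $t>0$,
$$\mathbb E(\varepsilon z)^2\ge t^2\big\{\kappa-K^2\,\mathbb P(|z|<t)^{1-2/q}\big\}\ge c .$$
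Lyapunov's theorem and the law of large numbers give $T\Rightarrow\mathcal N(0,1)$. ∎

### 6.4 Proof of Theorem 3

The design below lets the Lasso fit a number of latent factors proportional to $n$ at no additional cost in penalty. The regression function is then chosen to correlate with the leverages of that fit.

**Step 1: the design.** Put
$$c_0=\min(\eta,D_2^{-2}),\quad s=\lfloor c_0n/L\rfloor,\quad \ell=\lfloor\eta L/2\rfloor,\quad m=s\ell,\quad \theta=\frac{\mu}{3(1-m/n)} .$$
We may assume $D_0\ge216$. Then $m/n\to\alpha:=c_0\eta/2<1/9$, and $s\theta^2\le1/16$.

Take a $1/2$-net of the unit sphere of $\mathbb R^\ell$ with at most $5^\ell$ points. Add the negatives of its points, and list every point $\ell$ times. The resulting list $a_1,\dots,a_M$ has $M\le2\ell5^\ell$. For every unit vector $u$, some $a_k$ has $a_k^Tu\ge1/2$. Hence the convex hull of the list contains the ball of radius $1/2$, and
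$$\sum_ka_k=0,\qquad \sum_ka_ka_k^T\succeq(\ell/4)I. \tag{6}$$

For $j\le s$ and $k\le M$, let $z_0,H_j,H_j',U_{jk}\in\mathbb R$ and $F_j\in\mathbb R^\ell$ be independent standard Gaussians. For a constant $\tau\in(0,1)$, define the covariables
$$X_{j,0}=H_j+H_j',\qquad X_{j,k}=3H_j+a_k^TF_j+\tau U_{jk},$$
$$X_1=\sqrt{1-5s\theta^2}\,z_0+2\theta\sum_jX_{j,0}.$$
Since $5^\ell\le p^{0.81\eta}$ and $p/n\ge p^\eta$, there are fewer than $p$ of them for large $n$. Fill the remaining coordinates with independent standard Gaussians.

All variances are at most 11. The vector $\gamma^0$ equals $2\theta$ at the coordinates $(j,0)$ and vanishes elsewhere, so $s_1=s$ and $\|\gamma^0\|_2\le1/2$. The covariance of $X_{-1}$ is block diagonal and dominates $\tau^2I$. It follows that $\Sigma\succeq c\tau^2I$ and $\Lambda\le11M+4\le p^\eta$ for large $n$.

**Step 2: the response.** Let $F=(F_1,\dots,F_s)\in\mathbb R^m$, and put
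$$z=X_1-\theta\sum_jH_j=\sqrt{1-5s\theta^2}\,z_0+\theta\sum_j(H_j+2H_j'),\qquad \psi=\frac{\|F\|_2^2-m}{\sqrt{2m}} .$$
Then $z$ is standard Gaussian and independent of $F$, so $z\psi$ belongs to the third chaos and has variance one. Define
$$f^0(X)=\mathbb E[z\psi\mid X],\qquad \xi\sim\mathcal N(0,1).$$
By (F2), $f^0$ is a cubic polynomial in the third chaos. Thus $\beta^0=0$, $\mathbb E\varepsilon^2\ge1$, and $\|\varepsilon\|_{L^q}$ is bounded in terms of $q$ alone. This verifies (G1)–(G3).

By (6), the conditional precision matrix of $(H_j,F_j)$ given $(X_{j,k})_{k\ge1}$ dominates $(\ell/4)I$. The groups are independent, and $z+\theta\sum_jH_j$ is observed. So every linear combination $S$ of $z$ and the components of $F$ satisfies
$$\operatorname{Var}(S\mid X)\le(4/\ell)\operatorname{Var}(S).$$
Telescoping $I-\Pi^{\otimes3}$ in (F2) gives $\|f^0(X)-z\psi\|_{L^2}\le6/\sqrt\ell$. Therefore
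$$\|f^0(X)-z\psi\|_{L^q}\to0. \tag{7}$$

**Step 3: the nodewise residual.** Let $\mathbf F$ be the $n\times m$ matrix of observations of $F$, and let $P$ be the projection onto its column space. Put $P^\perp=I-P$ and $r_0=P^\perp z$. We claim that, with high probability,
$$\|Z-r_0\|_n\le4\sqrt\tau. \tag{8}$$
We construct a pair $(\gamma,r)$ for Lemma 1.

Let $w=(\mathbf F^T\mathbf F)^{-1}\mathbf F^Tz$, with blocks $w_j\in\mathbb R^\ell$. Given $\mathbf F$, it is centered Gaussian with covariance $(\mathbf F^T\mathbf F)^{-1}$. With high probability this matrix has norm at most $4/n$. Gaussian concentration then gives
$$\max_j\|w_j\|_2\le2(\sqrt\ell+2\sqrt L)/\sqrt n\le6\rho\le\theta/6 .$$
By the convex hull property, there are $\gamma_{j,k}\ge0$, $1\le k\le M$, with
$$\sum_k\gamma_{j,k}=\theta/3,\qquad \sum_k\gamma_{j,k}a_k=w_j .$$
Choose them as a function of $w$, and set all other coordinates of $\gamma$ to zero. Then
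$$X_1-\mathbf X_{-1}\gamma=r_0-\tau\sum_{j,k}\gamma_{j,k}U_{jk}.$$
The vector $\gamma$ is independent of the $U_{jk}$, and $\|\gamma\|_2\le\sqrt s\,\theta/3\le1/12$. So the last sum has $\|\cdot\|_n$-norm at most one with high probability.

Next let $J$ be the $n\times2s$ matrix with columns $P^\perp H_j$ and $P^\perp H_j'$. Given $\mathbf F$, the corresponding entries of $J^Tr_0/n$ have means $\mu/3$ and $2\mu/3$, and variances at most $2/n$. Let $e$ be the vector of deviations from these means. Since $s=o(n)$, we have $\|e\|_2=o_P(1)$ and $\|(J^TJ/n)^{-1}\|_{\rm op}=O_P(1)$. Hence
$$r_1=r_0-J(J^TJ/n)^{-1}e$$
satisfies $\|r_1-r_0\|_n=o_P(1)$, and exactly
$$\mathbf F^Tr_1=0,\qquad H_j^Tr_1/n=\mu/3,\qquad (H_j')^Tr_1/n=2\mu/3 .$$
Consequently
$$X_{j,0}^Tr_1/n=\mu,\qquad X_{j,k}^Tr_1/n=\mu+\tau U_{jk}^Tr_1/n .$$
The $U_{jk}$ and the filling coordinates are independent of $r_1$. With high probability, all their inner products with $r_1/n$ are at most $2\rho\le\mu$ in absolute value.

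Thus $r=r_1/(1+\tau)$ is admissible in Lemma 1, and $X_{j,k}^Tr/n\ge(1-2\tau)\mu$. The lemma gives
$$\|Z-r\|_n^2\le(2\tau+o_P(1))^2+4\tau\mu s\theta/3\le4\tau^2+\tau/4+o_P(1).$$
Together with $\|r-r_0\|_n\le\tau+o_P(1)$, this proves (8).

**Step 4: the statistic based on $r_0$.** Put $\tilde\varepsilon=z\circ\psi+\xi$ and $v=2(1-\alpha)(2-\alpha)$. We show that
$$\frac{\tilde\varepsilon^Tr_0}{\sqrt n}\Rightarrow\mathcal N\big(-(1-\alpha)\sqrt{2\alpha},\,v\big),\qquad \|\tilde\varepsilon\circ r_0\|_n^2\to v\ \text{ in probability}. \tag{9}$$

Let $\Psi=\operatorname{diag}(\psi_1,\dots,\psi_n)$ and $t=\sqrt{2/m}$. Then $\|\Psi\|_{\rm op}=O_P(\log n)$, and row $i$ of $\mathbf F$ has squared norm $m(1+t\psi_i)$.

Normalize the rows of $\mathbf F$ to unit length. Let $Q$ be an orthonormal basis of the resulting column space, and let $P_0=QQ^T$. Gaussian norms and directions are independent, so $P_0$ is independent of $\Psi$. We have
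$$P=(I+t\Psi)^{1/2}Q\,(I+tQ^T\Psi Q)^{-1}Q^T(I+t\Psi)^{1/2}.$$
Expanding in $t$ gives $\|P-P_0\|_{\rm op}=O_P(t\log n)$ and
$$\operatorname{tr}(\Psi P)=\operatorname{tr}(\Psi P_0)+t\big\{\operatorname{tr}(\Psi^2P_0)-\operatorname{tr}(\Psi P_0\Psi P_0)\big\}+O_P(\log^3n).$$

Each $P_{ii}$ has the $\mathrm{Beta}(m/2,(n-m)/2)$ law. Hence $\max_i|P_{ii}-\alpha|=o_P(1)$, and the same holds for $P_0$. The $\psi_i$ are i.i.d. with mean zero, variance one and bounded fourth moment. Conditioning on $P_0$, we obtain
$$\operatorname{tr}(\Psi P_0)=\alpha\sum_i\psi_i+o_P(\sqrt n),$$
$$\operatorname{tr}(\Psi^2P_0)=\alpha n+o_P(n),\qquad 
\operatorname{tr}(\Psi P_0\Psi P_0)=\alpha^2n+o_P(n).$$
For the last relation, the off-diagonal part has conditional mean zero and variance $2\sum_{i\ne k}(P_0)_{ik}^4\le2n$. The last two relations also hold with $P$ in place of $P_0$.

Given $\mathbf F$, the variable $\tilde\varepsilon^Tr_0=z^T\Psi P^\perp z+\xi^TP^\perp z$ is a quadratic form in the standard Gaussian vector $(z,\xi)$. Its conditional mean satisfies
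$$\frac{\operatorname{tr}(\Psi P^\perp)}{\sqrt n}=(1-\alpha)\Big(\frac1{\sqrt n}\sum_i\psi_i-\sqrt{2\alpha}\Big)+o_P(1). \tag{10}$$
Its conditional variance is
$$\operatorname{tr}(\Psi^2P^\perp)+\operatorname{tr}(\Psi P^\perp\Psi P^\perp)+n-m=n\big\{2(1-\alpha)+(1-\alpha)^2\big\}+o_P(n).$$
The operator norm of the form is $O_P(\log n)$. After diagonalization, Lyapunov's theorem shows that the centered form divided by $\sqrt n$ is conditionally asymptotically normal, with nonrandom variance. It is therefore asymptotically independent of (10). Adding the variance $(1-\alpha)^2$ from (10) proves the first part of (9).

For the second part,
$$\mathbb E\big[\|\tilde\varepsilon\circ r_0\|_n^2\,\big|\,\mathbf F\big]=\frac1n\sum_i\Big[\psi_i^2\big\{P^\perp_{ii}+2(P^\perp_{ii})^2\big\}+P_{ii}^\perp\Big]\to v$$
in probability. The Gaussian Poincaré inequality bounds the conditional variance by $C(1+\|\Psi\|_{\rm op}^4)/n=o_P(1)$. This proves (9).

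**Step 5: conclusion.** Let $W$ collect all the Gaussian variables of Step 1. Both $r_0$ and $Z-r_0$ are equivariant functions of $\mathbf W$, and we apply Proposition 1 twice.

First take the error $f^0(X)-z\psi$ and $R=r_0$. By (7), the limits in (9) remain true with $\varepsilon$ in place of $\tilde\varepsilon$.

Next take the error $\varepsilon$ and $R=Z-r_0$. By (8), with high probability,
$$\frac{|\varepsilon^T(Z-r_0)|}{\sqrt n}+\|\varepsilon\circ(Z-r_0)\|_n\le4\sqrt\tau\,V,$$
where $\mathbb EV^2$ is bounded uniformly in $n$ and $\tau$. Lemma 2 and Markov's inequality now give
$$\lim_{\tau\to0}\ \limsup_{n\to\infty}\ \sup_x|\mathbb P(T\le x)-\Phi(x+\vartheta)|=0,\qquad \vartheta=\sqrt{\frac{\alpha(1-\alpha)}{2-\alpha}} .$$
It remains to fix $\tau$ small enough for the given $\delta$, and to take $\kappa=c\tau^2$. ∎

### 6.5 Proof of Theorem 1

Both examples have the following form. Let $B$ be Bernoulli$(1/2)$, and let $X_{-1}$ vanish exactly when $B=0$. Let $z$ be symmetric with variance one and independent of $(B,X_{-1})$. Put
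$$X_1=z+X_{-1}^T\gamma^0,\qquad f^0(X)=(2B-1)z .$$
Both $B$ and $z=Z^0$ are functions of $X$. Also $\mathbb E[f^0(X)X]=0$, so $\beta^0=0$ and $\varepsilon=Y$. By Bernstein's inequality, $\|\mathbf X^TY/n\|_\infty<\lambda/2$ with high probability, and then $\hat\beta=0$.

The construction ensures that the vector of values of $f^0$ and the vector $z$ have the same inner product with every column of $\mathbf X_{-1}$. With $\Delta=\hat\gamma-\gamma^0$, this gives
$$Y^TZ=Y^Tz-\xi^T\mathbf X_{-1}\Delta-z^T\mathbf X_{-1}\Delta .$$
In each example we check that
$$\|\mathbf X_{-1}\Delta\|_n+\|Y\circ\mathbf X_{-1}\Delta\|_n=o_P(1). \tag{11}$$
Since $\xi$ is independent of $\mathbf X$, it follows that
$$T=W_n-\frac{z^T\mathbf X_{-1}\Delta}{\sqrt n\,\hat\omega},\qquad W_n\Rightarrow\mathcal N(0,1),\qquad \hat\omega^2\to\mathbb Ez^4+1\ \text{ in probability}. \tag{12}$$

**Part (a).** Let $M=\lfloor(p-1)/s\rfloor-1$, which exceeds $\sqrt p$ for large $n$. Let $z,H_j,U_{jk}$ be independent fair signs. For $j\le s$, put
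$$X_{j,0}=B(H_j+U_{j0}),\qquad X_{j,k}=B(2H_j+U_{jk})\quad(1\le k\le M).$$
Any remaining coordinates are $B$ times independent signs. Let $\gamma^0$ equal $\mu+\rho$ at the coordinates $(j,0)$ and zero elsewhere.

Then $\|\gamma^0\|_1=O(s\rho)\to0$ and $\operatorname{Cov}(X_{-1})\succeq I/2$, so the stated assumptions hold. By (4), $\|\Delta\|_1=O_P(s\rho)$. Thus $\|\mathbf X_{-1}\Delta\|_\infty=o_P(1)$, which implies (11).

Define
$$G(\gamma)=\mathbb E\{X_{-1}^T(\gamma-\gamma^0)\}^2+2\mu\|\gamma\|_1 .$$
We have $\mathbb E[X_{j,k}X_{j,0}]=1$ for all $k\ge0$. By the KKT conditions, $G$ is minimized by the vector $\gamma^*$ equal to $\rho$ at the coordinates $(j,0)$ and zero elsewhere.

Given $(B,z)$, the variables $z^T(B\circ U_{jk})$ are independent sums of $\sum_iB_i$ fair signs, and $\sum_iB_i\ge n/3$ with high probability. By the standard lower bound for binomial tails, there is an absolute $c_1\in(0,1)$ such that each sum exceeds $c_1n\rho$ with probability at least $p^{-1/4}$. Since $s\exp(-Mp^{-1/4})\to0$, with high probability every group $j$ has an index $k_j\ge1$ for which this happens.

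Obtain $\gamma'$ from $\gamma^*$ by moving mass $c_1\rho$ from $(j,0)$ to $(j,k_j)$ in each group. The penalty is unchanged, and the linear term in the expansion of $G$ vanishes. As $\mathbb E(X_{j,k}-X_{j,0})^2=3/2$,
$$G(\gamma')-G(\gamma^*)=\tfrac32c_1^2s\rho^2 .$$
Furthermore,
$$\mathbf X_{-1}(\gamma'-\gamma^0)=c_1\rho\sum_jB\circ U_{jk_j}+\sum_j\big\{c_1\rho\,B\circ(H_j-U_{j0})-\mu X_{j,0}\big\}.$$
The second sum is independent of $z$, and its inner product with $z/n$ is $O_P(\rho\sqrt{s/n})=o_P(s\rho^2)$. Hence
$$z^T\mathbf X_{-1}(\gamma'-\gamma^0)/n\ge(c_1^2-o_P(1))\,s\rho^2 .$$

The empirical and population Gram matrices differ entrywise by $O_P(\rho)$. Replacing one by the other changes $G(\hat\gamma)$ and $G(\gamma')$ by $O_P(s^2\rho^3)=o_P(s\rho^2)$. Comparing the Lasso objective at $\hat\gamma$ and $\gamma'$ therefore yields
$$\begin{aligned}2z^T\mathbf X_{-1}\Delta/n&\ge2z^T\mathbf X_{-1}(\gamma'-\gamma^0)/n+G(\hat\gamma)-G(\gamma')-o_P(s\rho^2)\\&\ge(c_1^2/2-o_P(1))\,s\rho^2 ,\end{aligned}$$
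where we used $G(\hat\gamma)\ge G(\gamma^*)$. Inserting this in (12) proves (a).

**Part (b).** Let $z,U_2,\dots,U_p$ be independent standard Gaussians, and put $X_k=\sqrt2BU_k$ for $k\ge2$. Let $\gamma^0$ equal $n^{-1/3}$ on a set $S$ of size $s$ and zero elsewhere. Since $\|\gamma^0\|_2\to0$, the design has the stated properties.

Let $\hat\Sigma_S=\mathbf X_S^T\mathbf X_S/n$. Its rows being isotropic and sub-Gaussian, $\mathbf X_S$ satisfies $\|\hat\Sigma_S-I\|_{\rm op}=O_P(\sqrt{s/n})$. Consider the candidate
$$\Delta_S=\hat\Sigma_S^{-1}(\mathbf X_S^Tz/n-\mu\mathbf 1),\qquad \Delta_{S^c}=0 .$$
Conditioning on $\mathbf X_S$ gives $\|\hat\Sigma_S^{-1}\mathbf X_S^Tz/n\|_\infty=O_P(\rho)$. Also $\|\hat\Sigma_S^{-1}\mathbf 1-\mathbf 1\|_2=O_P(s/\sqrt n)$. Hence
$$\|\Delta_S\|_\infty=O_P\big(\rho(1+s/\sqrt n)\big)=o_P(n^{-1/3}),\qquad \|\mathbf X_S\Delta_S\|_n=O_P(\sqrt s\rho).$$
So $\gamma^0_S+\Delta_S$ is positive with high probability, and the KKT conditions hold on $S$. The residual $z-\mathbf X_S\Delta_S$ is independent of the $U_k$ with $k\notin S$. Its empirical inner products with those covariables are at most $3\rho<\mu$ in absolute value, with high probability. The candidate is therefore the Lasso solution.

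Since $\|Y\|_\infty=O_P(\sqrt{\log n})$ and $\sqrt s\rho\le n^{-1/5+o(1)}$, (11) holds. Finally, let $P_S$ be the projection onto the columns of $\mathbf X_S$. Then
$$z^T\mathbf X_{-1}\Delta=z^TP_Sz-\mu z^T\mathbf X_S\hat\Sigma_S^{-1}\mathbf 1=s+O_P(\sqrt{sL})=s(1+o_P(1)).$$
As $\hat\omega\to2$ in probability, (12) proves (b). ∎

## References

Bradic, J., Chernozhukov, V., Newey, W. K. and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Bühlmann, P. and van de Geer, S. (2015). High-dimensional inference in misspecified linear models. *Electron. J. Stat.* 9. arXiv:1503.06426.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Cattaneo, M. D., Jansson, M. and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. *Rev. Econ. Stud.* 86.

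Chang, W., Kuchibhotla, A. K. and Rinaldo, A. (2023). Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. Preprint.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

Chernozhukov, V., Newey, W. K. and Singh, R. (2022). Debiased machine learning of global and local parameters using regularized Riesz representers. *Econom. J.* 25.

Huang, D. and Janson, L. (2020). Relaxing the assumptions of knockoffs by conditioning. *Ann. Statist.* 48.

Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

Langsrud, Ø. (2005). Rotation tests. *Stat. Comput.* 15.

Liang, L. and Tan, Z. (2025). Debiased prediction inference with non-sparse loadings in misspecified high-dimensional regression models. arXiv:2507.10944.

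Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* 11.

Shah, R. D. and Bühlmann, P. (2023). Double-estimation-friendly inference for high-dimensional misspecified models. *Statist. Sci.* 38.

van de Geer, S. (2017). On the efficiency of the de-biased Lasso. arXiv:1708.07986.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.
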